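# Log-concave priors and the cost of learning in the Bayesian Markowitz problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two Markowitz investors who trade $n$ assets with a constant random drift and a known volatility. One learns the drift from prices, and the other is told its value. The prior is any law with a finite, positive definite covariance matrix. The cost of learning is the difference between their values of $\ln(1+Sh^2)$, where $Sh$ is the best Sharpe ratio computed under the prior. We prove that the supremum of this cost over all horizons, volatility matrices and translations of the prior is at least $n\ln 2$, with equality if and only if the prior is log-concave. The supremum is comparable, within universal constants, to the largest normalized posterior variance. For a single asset, it is finite if and only if the prior is the product of a log-concave function and a doubling measure, and it can be arbitrarily close to $\ln2$ for singular priors.

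## 1 Introduction

The criterion of Markowitz (1952) ranks portfolios by the mean and the variance of terminal wealth. Its continuous-time version was solved by Zhou and Li (2000) for known coefficients. Expected returns are hard to estimate (Merton, 1980), so it is natural to give the drift a prior law and update it from prices. Karatzas and Zhao (2001) did this for expected utility. For the mean-variance criterion, see Xiong and Zhou (2007), Xiong, Xu and Zheng (2021), and Bäuerle and MacKay (2026).

De Franco, Nicolle and Pham (2019) treat several assets and a general prior. They express the optimal Sharpe ratio as $\sqrt{e^{R}-1}$, where $R$ is a Bayesian risk premium, and compare it with the Sharpe ratio of an investor who never updates. Because their prior is general, one can also compare priors with each other. For which priors does learning come closest to knowing the drift, and for which can it fall arbitrarily far behind?

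The gap between partial and full information has mostly been computed in Gaussian models. For a Gaussian prior and relative risk aversion $\gamma>1$, Longo and Mainini (2017) show that the fraction of wealth an investor would pay to know the drift tends to $1-\sqrt{1-1/\gamma}$ as the horizon grows. The formulas of Pohlschmidt and Zhu (2026) for exponential utility, again with a Gaussian prior, also give a bounded gap. These computations do not show which property of the prior is responsible.

In this paper we identify that property for the Markowitz problem. Let $Sh^L$ and $Sh^I$ be the best Sharpe ratios of the learning and the informed investor, both computed before the drift is drawn. Among priors with a finite, positive definite covariance matrix, the inequality
$$1+(Sh^I)^2\le 2^n\big(1+(Sh^L)^2\big)$$
holds for all horizons, volatility matrices and translations of the prior exactly when the prior is log-concave. No prior satisfies it with a smaller constant. The main work is to deduce log-concavity from the inequality, since we do not assume that the prior has a density.

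For one asset, we also find all the priors for which the inequality holds with some constant: they are the products of a log-concave function and a doubling measure. They turn out to be the $\lambda$-regular laws that Benton, Deligiannidis and Doucet (2024) introduced to study generative models. Those authors gave log-concave laws and certain Gaussian mixtures as examples. Our theorem describes the whole class among laws on the line with finite positive variance. To our knowledge, both characterizations are new.

Section 2 defines the cost of learning, and Section 3 relates it to the posterior variance. Section 4 states the two characterizations and gives examples. Section 5 studies priors of almost minimal cost, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Markowitz problem with and without knowledge of the drift

Let $W$ be an $n$-dimensional Brownian motion and $B$ an independent random vector with law $\mu$. The following assumption is in force throughout.

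**Assumption 2.1.** $\mathbb E|B|^2<\infty$ and $\mathrm{Cov}(B)$ is positive definite.

A *market* is a triple $(r,\sigma,T)$, where $r\in\mathbb R^n$, $\sigma$ is an invertible $n\times n$ matrix and $T>0$. Prices follow
$$dS_t=\mathrm{diag}(S_t)\big((B-r)\,dt+\sigma\,dW_t\big),\qquad t\in[0,T].$$
The model of De Franco, Nicolle and Pham (2019) has $r=0$. Varying the known vector $r$ moves the mean of the prior and keeps its shape. We set
$$\Sigma=\sigma\sigma^\top,\qquad\Theta=\sigma^{-1}(B-r),\qquad Y_t=\Theta t+W_t .$$

The learning investor uses the filtration generated by $S$, or equivalently by $Y$. The informed investor also observes $B$ at time $0$. For either investor, a strategy is a progressively measurable process $\alpha$ of amounts invested, with $\mathbb E\int_0^T|\alpha_t|^2dt<\infty$. Its gain is
$$G^\alpha=\int_0^T\alpha_t^\top\sigma\,dY_t .$$
Let $Sh^L$ and $Sh^I$ be the respective suprema of $\mathbb E[G^\alpha]/\sqrt{\mathrm{Var}(G^\alpha)}$ over strategies with $0<\mathrm{Var}(G^\alpha)<\infty$. All moments are unconditional. With initial wealth $x_0$ and variance budget $\vartheta$, the Markowitz values are $x_0+Sh^L\sqrt\vartheta$ and $x_0+Sh^I\sqrt\vartheta$.

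We define the risk premia
$$R^L=\ln\big(1+(Sh^L)^2\big),\qquad R^I=\ln\big(1+(Sh^I)^2\big).$$
The *cost of learning* and the *worst-case cost* of the prior are
$$D(r,\sigma,T)=R^I-R^L\ge0,\qquad \Lambda(\mu)=\sup_{r,\sigma,T}D(r,\sigma,T).$$

**Remark 2.2 (Choice of scale).** For a known drift $b$, the risk premium is $|\sigma^{-1}(b-r)|^2T$, which is additive over time and over independent assets. By Proposition 5.1 of De Franco, Nicolle and Pham (2019), $R^L$ is their $R(0,b_0)$ whenever their main theorem applies. We shall not need their PDE.

We write $\mathbb B(x,s)$ for the closed ball and $\mathcal O$ for the interior of the convex hull of $\operatorname{supp}\mu$. By Assumption 2.1, $\mathcal O$ is nonempty. A prior is *log-concave* if it has a log-concave density. The positive constants $c,C$ may change from line to line.

## 3 Bayesian learning

For $t>0$ and $y\in\mathbb R^n$, let
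$$F(t,y)=\mathbb E\big[e^{\Theta\cdot y-t|\Theta|^2/2}\big].$$
This function is smooth and solves $\partial_tF+\frac12\Delta F=0$. Restricting $\Theta$ to a ball of positive probability gives
$$F(t,y)\ge ce^{-C|y|},\qquad 0<t\le2T. \tag{3.1}$$

**Lemma 3.1.** *In every market,*
$$e^{R^L}=\mathbb E\Big[\frac1{F(T,W_T)}\Big],\qquad e^{-R^I}=F(2T,0).$$

This is the usual martingale solution of the mean-variance problem, in the form of the bound of Hansen and Jagannathan (1991). Appendix A checks it for our class of strategies.

For a positive definite matrix $Q$ and $x\in\mathbb R^n$, let $\mu^{Q,x}$ be the probability measure proportional to $e^{-(b-x)^\top Q(b-x)/2}\mu(db)$. By Bayes' formula, the law of $B$ given $Y_t=y$ is $\mu^{Q,x}$ with $Q=t\Sigma^{-1}$ and $x=r+\sigma y/t$. Hence
$$t\,\Delta\ln F(t,y)=t\operatorname{tr}\mathrm{Cov}(\Theta\mid Y_t=y)=\operatorname{tr}\big(Q\,\mathrm{Cov}(\mu^{Q,x})\big). \tag{3.2}$$
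Define the largest normalized posterior variance
$$K(\mu)=\sup_{Q,x}\operatorname{tr}\big(Q\,\mathrm{Cov}(\mu^{Q,x})\big).$$
Equivalently, $K(\mu)$ is the supremum of $t\operatorname{tr}(\sigma^{-1}\psi(t,b))$ over $\sigma,t,b$. Here $\psi$ is the diffusion coefficient of the posterior mean, used by Ekström and Vaicenavicius (2016) and by De Franco, Nicolle and Pham (2019).

**Proposition 3.2.** *We have $\frac14K(\mu)\le\Lambda(\mu)\le K(\mu)\ln2$, with infinite values allowed.*

**Proof.** Let $a$ and $\Gamma$ be the mean and covariance of $\Theta$ given $Y_{2T}=0$. Jensen's inequality gives
$$\frac{F(T,y)}{F(2T,0)}=\mathbb E\big[e^{\Theta\cdot y+T|\Theta|^2/2}\,\big|\,Y_{2T}=0\big]\ge\exp\Big(a\cdot y+\frac T2|a|^2+\frac T2\operatorname{tr}\Gamma\Big).$$
Take reciprocals, put $y=W_T$ and take expectations. Lemma 3.1 and (3.2) yield
$$D\ge\frac T2\operatorname{tr}\Gamma=\frac14\operatorname{tr}\big(Q\,\mathrm{Cov}(\mu^{Q,r})\big),\qquad Q=2T\Sigma^{-1}.$$
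Since $Q$ and $r$ are arbitrary, the lower bound follows.

Now suppose that $K=K(\mu)<\infty$, and set
$$h(t,y)=\frac{(2T-t)^{-K}}{F(2T-t,y)},\qquad 0\le t\le T.$$
The equation for $F$ and (3.2) give
$$\partial_th+\frac12\Delta h=\Big(\frac K{2T-t}-\Delta\ln F(2T-t,y)\Big)h\ge0 .$$
Thus $h(t,W_t)$ is a local submartingale, and a true one by (3.1). The inequality $h(0,0)\le\mathbb E[h(T,W_T)]$ reads $e^{R^I}\le2^Ke^{R^L}$. ∎

## 4 The worst-case cost of learning

### 4.1 Main result

**Theorem 4.1.** *Under Assumption 2.1,*
$$\Lambda(\mu)\ge n\ln2,$$
*with equality if and only if $\mu$ is log-concave.*

**Proof.** If $\mu$ is log-concave, the inequality of Brascamp and Lieb (1976) gives $\mathrm{Cov}(\mu^{Q,x})\preceq Q^{-1}$. Hence $K(\mu)\le n$, and Proposition 3.2 gives $\Lambda(\mu)\le n\ln2$.

It remains to show that $\Lambda(\mu)\le n\ln2$ forces both equality and log-concavity. The complete argument is in Appendix B, and we outline it here. The bound on $D$ compares the Gaussian smoothings of $\mu$ at two scales. Iterating it produces a lower semicontinuous function $p>0$ on $\mathcal O$ with $\mu\ge p\,dx$. A long-horizon expansion shows that a quadratic can touch $\ln p$ from below only if it is concave, so $p$ is log-concave. Finally, if $\mu$ had any mass beyond $p\,dx$, the iterated inequality would fail near that mass. ∎

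**Remark 4.2 (Financial interpretation).** With a log-concave prior, knowing the drift adds at most $\ln2$, or one bit, per asset to the risk premium. For a single asset,
$$Sh^L\le Sh^I\le\sqrt{1+2(Sh^L)^2},$$
however diffuse the prior and however long the horizon.

The same ceiling applies to expert views, earlier data, or any other signal on $B$ whose noise is independent of $(B,W)$. To see this, condition on that noise as well as on $B$ in Appendix A. These bounds value information before it is revealed. They do not bound the Sharpe ratio conditional on a particular value of $B$.

### 4.2 On finiteness of the worst-case cost

**Proposition 4.3.** *Suppose that $\Lambda(\mu)\le\Lambda_0<\infty$. Then the support of $\mu$ is convex. Moreover, there is $c>0$, depending only on $\Lambda_0$, such that for every $v\ne0$,*
$$\mathbb E\exp\Big(c\,\frac{v\cdot(B-\mathbb EB)}{\sqrt{\mathrm{Var}(v\cdot B)}}\Big)\le2 .$$

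The proof is in Appendix C. For one asset there is a complete description. A nonzero locally finite measure $m$ on $\mathbb R$ is *doubling* if, for some $C_m$,
$$m(\mathbb B(x,2s))\le C_m\,m(\mathbb B(x,s))\qquad\text{for all }x\in\mathbb R,\ s>0 .$$

**Theorem 4.4.** *Let $n=1$. Under Assumption 2.1, the following are equivalent:*

1. *$\Lambda(\mu)<\infty$;*
2. *$K(\mu)<\infty$;*
3. *$\mu=e^{-V}m$, where $V:\mathbb R\to(-\infty,+\infty]$ is convex and $m$ is a doubling measure on $\mathbb R$.*

**Proof.** Proposition 3.2 gives $1\Leftrightarrow2$. The equivalence $2\Leftrightarrow3$ is proved in Appendix D. The main point is the construction of $V$. Let $\ell^*$ be the Legendre transform of the log-Laplace transform of $\mu$. Under condition 2, the measure $e^{\ell^*}\mu$ is doubling at small scales, but it need not be doubling at large scales. We correct it by a weight that varies so slowly that its logarithm can be added to $\ell^*$ without losing convexity. The weight comes from the iteration of Rubio de Francia (1984). ∎

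### 4.3 Examples

#### 4.3.1 Discrete, heavy-tailed and Gamma priors

By Proposition 4.3, every finitely supported prior has $\Lambda=\infty$. So does every lognormal prior, and every Student prior with finite variance.

The measure $|b|^{k-1}db$ is doubling for $k>0$. A Gamma prior of shape $k$ therefore always has a finite worst-case cost. This cost equals $\ln2$ exactly when $k\ge1$.

#### 4.3.2 The Gaussian case

If $\mu=\mathcal N(b_0,\Sigma_0)$, then $\Delta\ln F(t,y)=\operatorname{tr}\big(\Sigma_0(\Sigma+t\Sigma_0)^{-1}\big)$ does not depend on $y$. Using this function in place of the bound $K/t$ turns the submartingale of Proposition 3.2 into a martingale. We obtain
$$D=\int_T^{2T}\operatorname{tr}\big(\Sigma_0(\Sigma+t\Sigma_0)^{-1}\big)\,dt=\ln\frac{\det(\Sigma+2T\Sigma_0)}{\det(\Sigma+T\Sigma_0)} .$$
The cost is independent of $b_0$ and $r$, and increases to $n\ln2$ as $T\to\infty$.

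## 5 Priors of almost minimal cost

The equality case of Theorem 4.1 is stable in the quadratic Wasserstein distance $\mathcal W_2$. It is not stable in total variation, even for one asset.

**Proposition 5.1.** *For every $n$ and $\eta>0$ there is $\delta>0$ with the following property. If $\mu$ is centered, has identity covariance and satisfies $\Lambda(\mu)\le n\ln2+\delta$, then $\mu$ is within $\mathcal W_2$-distance $\eta$ of a log-concave law.*

**Proof.** Otherwise there are such priors $\mu_k$, with $\Lambda(\mu_k)\to n\ln2$, at distance at least $\eta$ from all log-concave laws. Their exponential moments are uniformly bounded by Proposition 4.3. A subsequence therefore converges in $\mathcal W_2$ to a law $\mu$ with identity covariance.

Fix a market. Along this subsequence the functions $F$ converge pointwise, and (3.1) holds uniformly by tightness. By Lemma 3.1 and dominated convergence, the costs $D$ converge. Hence $\Lambda(\mu)\le n\ln2$, and $\mu$ is log-concave by Theorem 4.1. This is a contradiction. ∎

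**Proposition 5.2.** *Let $n=1$. For every $\delta>0$ there is a prior $\mu$, singular with respect to Lebesgue measure, such that $\Lambda(\mu)<\ln2+\delta$.*

The construction uses a Riesz product and is given in Appendix E.

## 6 Conclusion

Among priors with a finite, positive definite covariance matrix, the log-concave ones are exactly those with the smallest worst-case cost of learning, namely $\ln2$ per asset. A gap in the support, or tails heavier than exponential, make this cost infinite. For one asset, it is finite exactly when the prior has a log-concave density with respect to some doubling measure. For several assets, Proposition 3.2 still decides finiteness, but we have not proved a corresponding factorization.

## Appendices

## A Proof of Lemma 3.1

For either investor, the square integrable gains form a vector space. A nonzero gain $G$ in this space satisfies $\min_\lambda\mathbb E(1-\lambda G)^2=\mathrm{Var}(G)/\mathbb E[G^2]$. Consequently
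$$e^{-R}=\inf_\alpha\mathbb E(1-G^\alpha)^2,$$
provided the infimum is positive, which rules out nonzero constant gains. We compute the two infima.

*Learning investor.* The law of $Y$ on $[0,T]$ has density $F(T,Y_T)$ with respect to Wiener measure. Put $Z=1/F(T,Y_T)$ and $\mathbb Q=Z\cdot\mathbb P$. Then $Y$ is a Brownian motion under $\mathbb Q$, and $\mathbb E[Z^2]=\mathbb E[1/F(T,W_T)]$ is finite by (3.1).

For any strategy, Cauchy–Schwarz gives $\mathbb E^{\mathbb Q}\big[(\int_0^T|\alpha_t|^2dt)^{1/2}\big]<\infty$. By the Burkholder–Davis–Gundy inequality, the gain process is a $\mathbb Q$-martingale. Thus $\mathbb E[Z(1-G^\alpha)]=1$, and
$$\mathbb E(1-G^\alpha)^2\ge1/\mathbb E[Z^2]. \tag{A.1}$$

Conversely, choose $h_k\in C_c^\infty(\mathbb R^n)$ with $h_k(Y_T)\to Z$ in $L^2(\mathbb P)$. Then
$$a_k:=\mathbb E[h_k(W_T)]=\mathbb E[Zh_k(Y_T)]\to\mathbb E[Z^2].$$
Itô's formula for $(t,y)\mapsto\mathbb E[h_k(y+W_{T-t})]$ shows that $h_k(Y_T)-a_k$ is the gain of a bounded strategy. So is $G_k=1-h_k(Y_T)/a_k$, and $\mathbb E(1-G_k)^2\to1/\mathbb E[Z^2]$.

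*Informed investor.* The proof of (A.1) also applies to a Dirac prior. Used conditionally on $B$, it gives
$$\mathbb E[(1-G^\alpha)^2\mid B]\ge e^{-T|\Theta|^2}.$$
Let $d\mathcal E_t=-\mathcal E_t\,\Theta\cdot dY_t$ with $\mathcal E_0=1$, and take $\sigma^\top\alpha_t=\mathcal E_t\Theta$. Then $1-G^\alpha=\mathcal E_T$ and $\mathbb E[\mathcal E_t^2\mid B]=e^{-t|\Theta|^2}$. This strategy attains the bound, and it is admissible because $\mathbb E\int_0^T|\sigma^\top\alpha_t|^2dt\le1$. The infimum is therefore $\mathbb E[e^{-T|\Theta|^2}]=F(2T,0)$. ∎

## B Proof of Theorem 4.1

**Step 1: iteration over scales.** For $A$ positive definite, let $\varphi_A$ be the $\mathcal N(0,A)$ density. Put
$$P_Ah=h*\varphi_A,\qquad g_A=\mu*\varphi_A,\qquad H_A=P_A(1/g_A).$$
With $A=\Sigma/(2T)$ and $z=\sigma y/T$, we have
$$F(2T,0)=\frac{g_A(r)}{\varphi_A(0)},\qquad F(T,y)=\frac{g_{2A}(r+z)}{\varphi_{2A}(z)} .$$
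The vector $\sigma W_T/T$ has density $\varphi_{2A}$, and $\varphi_{2A}^2=2^{-n}\varphi_A(0)\varphi_A$. Lemma 3.1 therefore gives
$$e^{-D(r,\sigma,T)}=2^{-n}g_A(r)\,P_A(1/g_{2A})(r).$$

Suppose that $\Lambda(\mu)<\infty$, and let $\kappa=2^ne^{-\Lambda(\mu)}$. Then $\kappa/g_A\le P_A(1/g_{2A})$ everywhere, for every $A$. Applying this inequality $k$ times yields
$$\frac{\kappa^k}{g_{2^{-k}A}}\le P_{(1-2^{-k})A}(1/g_A)\le(1-2^{-k})^{-n/2}H_A . \tag{B.1}$$

For a measure $m$ on $\mathbb R^n$, write
$$\widehat m(\xi)=\int e^{\xi\cdot u-|u|^2/2}m(du),\qquad\mathcal H(m)=\int_{\mathbb R^n}\frac{d\xi}{\widehat m(\xi)} .$$
The functional $\mathcal H$ is decreasing and homogeneous of degree $-1$, and it equals $1$ at Lebesgue measure. For an invertible matrix $L$, a change of variables gives
$$H_{LL^\top}(x)=\mathcal H(\mu_{x,L}),\qquad \mu_{x,L}(E):=\frac{\mu(x+LE)}{|\det L|}. \tag{B.2}$$

Each point of $\mathcal O$ is interior to the convex hull of finitely many points of $\operatorname{supp}\mu$. Restricting $\mu$ to small balls around these points shows that $\widehat{\mu_{x,L}}(\xi)\ge ce^{c|\xi|}$ for fixed $L$, locally uniformly in $x\in\mathcal O$. By dominated convergence, $H_A$ is finite, positive and continuous on $\mathcal O$.

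From now on, assume that $\Lambda(\mu)\le n\ln2$, so that $\kappa\ge1$. The probability measures $g_{2^{-k}A}\,dx$ converge weakly to $\mu$. Hence (B.1) forces $\kappa=1$, which proves the inequality in the theorem. It also gives $\mu\ge H_A^{-1}dx$ on $\mathcal O$.

Define
$$p(x)=\sup_A\frac1{H_A(x)}\in(0,\infty],\qquad x\in\mathcal O .$$
This function is lower semicontinuous, and
$$p(x)H_A(x)\ge1\qquad\text{for all }x\in\mathcal O\text{ and all }A. \tag{B.3}$$
Let $f$ be the density of the absolutely continuous part of $\mu$. Since each $H_A$ is continuous, $f\ge1/H_A$ at every Lebesgue point of $f$ in $\mathcal O$. Thus $f\ge p$ almost everywhere on $\mathcal O$.

**Step 2: quadratics touching $\ln p$ from below.** We first show that
$$\mathcal H(\mathbf 1_{\{|u|\le\lambda\}}du)\le1+O(e^{-c\lambda^2})\qquad\text{as }\lambda\to\infty. \tag{B.4}$$
For $|\xi|\le\lambda/2$, the inner integral is at least $(2\pi)^{n/2}e^{|\xi|^2/2}\,\mathbb P(|W_1|\le\lambda/2)$. For $|\xi|>\lambda/2$, restrict it to the unit ball centered at $\lambda\xi/(2|\xi|)$. On that ball the exponent is at least
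$$(\lambda/2-1)|\xi|-\tfrac12(\lambda/2+1)^2\ge\lambda|\xi|/8$$
when $\lambda$ is large. Integrating the reciprocals of the two bounds proves (B.4).

Let $q$ be a quadratic polynomial with $q\le\ln p$ near $x\in\mathcal O$ and $q(x)=\ln p(x)$. We claim that $\nabla^2q\preceq0$.

If not, choose an invertible $L$ such that $M=L^\top\nabla^2q\,L$ has positive trace. Put $a=L^\top\nabla q(x)$. For some $\delta>0$ and all $\varepsilon>0$,
$$\mu_{x,\varepsilon L}\ge p(x)\,e^{\varepsilon a\cdot u+\varepsilon^2u^\top Mu/2}\,\mathbf 1_{\{|u|\le\delta/\varepsilon\}}\,du .$$
Let $\varepsilon$ be small and $N=\mathrm{Id}-\varepsilon^2M$. In the integrals defining $\mathcal H$, use the variables $N^{1/2}u$ and $N^{-1/2}(\xi+\varepsilon a)$. Then (B.2)–(B.4) give
$$1\le p(x)H_{\varepsilon^2LL^\top}(x)\le\det N\cdot\mathcal H(\mathbf 1_{\{|u|\le\delta/(2\varepsilon)\}}du)\le1-\varepsilon^2\operatorname{tr}M+o(\varepsilon^2).$$
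This contradiction proves the claim.

**Step 3: $p$ is log-concave.** The claim is the viscosity criterion for concavity (see Alvarez, Lasry and Lions, 1997). We give the argument because $p$ is not yet known to be finite.

Take distinct $x_0,x_1\in\mathcal O$ and real numbers $c_i<\ln p(x_i)$. Choose affine coordinates $(s,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $x_i=(i,0)$. Suppose that $\ln p(s,0)<(1-s)c_0+sc_1$ for some $s\in(0,1)$.

For small $\delta$, the cylinder $[0,1]\times\{|z|\le\delta\}$ lies in $\mathcal O$, and $\ln p>c_i$ on its end $\{s=i\}$. Also, $\ln p$ is bounded below on the cylinder. Consider
$$q(s,z)=(1-s)c_0+sc_1-\varepsilon s(1-s)-\lambda|z|^2 .$$
For small $\varepsilon$ and large $\lambda$, the function $\ln p-q$ is positive on the boundary of the cylinder and negative somewhere inside. It therefore attains a finite minimum at an interior point. Since $\partial_s^2q=2\varepsilon>0$, this contradicts Step 2.

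Thus $\ln p$ is concave, with $+\infty$ allowed. If it were infinite at one point, it would be infinite throughout $\mathcal O$, contrary to $\int_{\mathcal O}p\le1$. So $p$ is a finite, integrable log-concave function on $\mathcal O$. In particular it is continuous and bounded there.

**Step 4: $f=p$.** Let $x\in\mathcal O$ be a Lebesgue point of $f$, and put $m_\varepsilon=\mu_{x,\varepsilon\mathrm{Id}}$. We have $m_\varepsilon\ge f(x+\varepsilon u)\,du$, and $f(x+\varepsilon\,\cdot)\to f(x)$ in $L^1_{\rm loc}$. Hence
$$\liminf_{\varepsilon\to0}\widehat{m_\varepsilon}(\xi)\ge f(x)(2\pi)^{n/2}e^{|\xi|^2/2}.$$
Since $f\ge p\ge c$ almost everywhere near $x$, we also have $\widehat{m_\varepsilon}(\xi)\ge ce^{|\xi|/2}$ for small $\varepsilon$. The reverse Fatou lemma gives $\limsup_{\varepsilon\to0} H_{\varepsilon^2\mathrm{Id}}(x)\le1/f(x)$, so $f(x)\le p(x)$ by (B.3). As $\partial\mathcal O$ is Lebesgue null, $f=p\mathbf 1_{\mathcal O}$ almost everywhere.

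**Step 5: there is no singular part.** Suppose that there is one. Then some $x_0\in\overline{\mathcal O}$ satisfies $\varepsilon^{-n}\mu(\mathbb B(x_0,\varepsilon))\to\infty$ as $\varepsilon\to0$ (Rudin, 1987, Theorem 7.15). Fix a ball $\mathbb B(z_0,\delta)\subset\mathcal O$. For $0<\varepsilon\le\frac12$, put
$$v=z_0-x_0,\qquad x_\varepsilon=x_0+\varepsilon v\in\mathcal O,\qquad m_\varepsilon=\frac{\mu_{x_\varepsilon,\varepsilon\mathrm{Id}}}{p(x_\varepsilon)} .$$

For $u\in\mathbb B(v,\delta)$, the point $x_\varepsilon+\varepsilon u$ lies between $x_\varepsilon$ and
$$x_\varepsilon+(1-\varepsilon)u=z_0+(1-\varepsilon)(u-v)\in\mathbb B(z_0,\delta).$$
Since $p$ is log-concave and bounded,
$$p(x_\varepsilon+\varepsilon u)\ge\min\Big(p(x_\varepsilon),\min_{\mathbb B(z_0,\delta)}p\Big)\ge c\,p(x_\varepsilon),$$
with $c$ independent of $\varepsilon$. So $m_\varepsilon\ge c\,du$ on $\mathbb B(v,\delta)$. Moreover,
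$$M_\varepsilon:=m_\varepsilon(\mathbb B(-v,\delta/4))=\frac{\mu(\mathbb B(x_0,\varepsilon\delta/4))}{\varepsilon^np(x_\varepsilon)}\longrightarrow\infty .$$
Integrating over these two balls gives
$$\widehat{m_\varepsilon}(\xi)\ge c\max\big(e^{\xi\cdot v+\delta|\xi|/2},\,M_\varepsilon e^{-\xi\cdot v-\delta|\xi|/4}\big)\ge c\sqrt{M_\varepsilon}\,e^{\delta|\xi|/8}.$$
Thus $p(x_\varepsilon)H_{\varepsilon^2\mathrm{Id}}(x_\varepsilon)=\mathcal H(m_\varepsilon)\to0$, which contradicts (B.3). We conclude that $\mu=p\mathbf 1_{\mathcal O}\,dx$ is log-concave. ∎

## C Proof of Proposition 4.3

For a law $\nu$ on $\mathbb R$ with finite positive variance, let $\nu_{t,y}$ be the law proportional to $e^{yb-tb^2/2}\nu(db)$. Following Benton, Deligiannidis and Doucet (2024), call $\nu$ *$K$-regular*, for $K\ge1$, if
$$\mathrm{Var}(\nu_{t,y})\le K/t\qquad\text{for all }t>0,\ y\in\mathbb R .$$
This property is preserved by invertible affine maps. It is inherited by $\nu_{t,y}$ for $t\ge0$, whenever that law exists and has finite variance.

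For log-concave laws, the moment bounds in the next lemma go back to Borell (1974).

**Lemma C.1.** *Let $\nu$ be $K$-regular, with mean $x$ and variance $\rho^2$. With constants depending only on $K$:*

*(a) $\int|b-x|^4\nu(db)\le C\rho^4$;*

*(b) $\int e^{y(b-x)}\nu(db)\le e^{2y^2\rho^2}$ for $|y|\le c/\rho$;*

*(c) $\nu(\mathbb B(x,2s))\le C\nu(\mathbb B(x,s))$ for all $s>0$.*

**Proof.** Take $x=0$ and $\rho=1$. For $t>0$ and $z$ in the interior of the convex hull of the support, put
$$N_t(z)=\min_{\xi\in\mathbb R}\int e^{\xi(b-z)-t(b-z)^2/2}\nu(db).$$
The minimizer $\xi_t$ is unique, and it is smooth in $t$ by the implicit function theorem. At the minimizer, the normalized measure is a law $\nu_{t,y}$ with mean $z$. Therefore
$$\partial_t\ln N_t(z)=-\tfrac12\mathrm{Var}(\nu_{t,y})\ge-\frac K{2t}. \tag{C.1}$$

*(a)* Let $\pi(s)=\nu([s,3s])$. We show that $\pi(27s)\le C\pi(s)^7$ for $s\ge2$. We may assume that $\pi(27s)>0$, so that $N_t$ is defined on $[s,3s]$.

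Take $t=2K/s^2$, and let $\xi$ be the minimizer at $z=2s$. By Chebyshev's inequality, the corresponding law gives mass at least $\frac12$ to $[s,3s]$. Choose $z'=3s$ if $\xi\ge0$ and $z'=s$ otherwise. Then
$$2\pi(s)\ge e^{-|\xi|s}N_t(2s)=\int e^{\xi(b-z')-t(b-2s)^2/2}\nu(db)\ge e^{-K}N_t(z')\ge cN_{1/s^2}(z').$$
The second inequality follows by expanding the square around $z'$, and the third follows from (C.1).

To bound $N_{1/s^2}(z')$ from below, restrict its integral to $[-s,s]\cup[27s,81s]$. The Gaussian factor is bounded below there, and $\nu([-s,s])\ge\frac34$. For a tilt $\xi\le0$, the integral is at least $c$. For $\xi>0$, it is at least
$$c\big(e^{-4s\xi}+\pi(27s)e^{24s\xi}\big)\ge c\,\pi(27s)^{1/7}.$$
Hence $\pi(27s)\le C\pi(s)^7\le Cs^{-14}$. Summing over $s=2\cdot3^j$, $j\ge0$, and treating the left tail in the same way proves (a).

*(b)* Fix $t>0$ and let $v(y)=\mathrm{Var}(\nu_{t,y})$. Its derivative is the third central moment of $\nu_{t,y}$, so (a) gives $|v'|\le Cv^{3/2}$. Thus $v^{-1/2}$ is Lipschitz, uniformly in $t$. As $t\to0$, the mean of $\nu_{t,0}$ tends to $0$ and $v(0)\to1$. So $v\le4$ on $[-c,c]$ for small $t$. Since $v$ is the second derivative of the log-Laplace transform of $\nu_{t,0}$, Taylor's formula and Fatou's lemma give (b).

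*(c)* Take $z=0$. By (b), for small $\eta>0$ the means of $\nu_{t,\eta}$ and $\nu_{t,-\eta}$ converge as $t\to0$ to a positive and a negative limit. Hence $\xi_t\to0$.

Differentiating the condition that $\nu_{t,\xi_t}$ has mean zero gives $\xi_t'=m_3/(2m_2)$, where $m_j$ are the moments of that law. By (a) and regularity, $|\xi_t'|\le C\sqrt{m_2}\le C/\sqrt t$. Thus $|\xi_t|\le C\sqrt t$.

For $t=2K/s^2$, the weight $e^{\xi_tb-tb^2/2}$ therefore lies between $c$ and $C$ on $[-2s,2s]$. Chebyshev's inequality gives
$$\nu([-2s,2s])\le CN_t(0)\le C\nu([-s,s]).\qquad∎$$

**Proof of the proposition.** If some $x\in\mathcal O$ were outside the support, then $g_{2^{-k}\mathrm{Id}}(x)\le C2^{kn/2}e^{-c2^k}$. This contradicts (B.1), because $\kappa>0$ and $H_{\mathrm{Id}}(x)<\infty$. So the support is $\overline{\mathcal O}$, which is convex.

Next, fix $v\ne0$, $t>0$ and $y\in\mathbb R$. In the definition of $K(\mu)$, take $Q=tvv^\top+\varepsilon\,\mathrm{Id}$ and $x=yQ^{-1}v$. Under $\mu^{Q,x}$, the variance of $v\cdot b$ is at most $K(\mu)/t\le4\Lambda_0/t$. Letting $\varepsilon\to0$ shows that the law of $v\cdot B$ is $4\Lambda_0$-regular. Lemma C.1(b) finishes the proof. ∎

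## D Proof of Theorem 4.4

### Condition 3 implies condition 2

A doubling measure on $\mathbb R$ has no atoms, since $m(\{x\})\le C_m\,m([x+s,x+3s])\to0$ as $s\to0$. We may therefore take $V$ lower semicontinuous.

The law $\mu_{t,y}$ is proportional to $e^{-U}m$, where $U(b)=V(b)+tb^2/2-yb+\text{const}$. Choose the constant so that $\min U=U(x_*)=0$. Since $U(b)\ge t(b-x_*)^2/2$, the interval $J=\{U\le1\}$ has length $d\in(0,\sqrt{8/t}\,]$.

Convexity gives $U(b)\ge|b-x_*|/d-1$. Doubling gives $m(\mathbb B(x_*,2^jd))\le C_m^{j+2}m(J)$ for $j\ge0$. Summing over dyadic shells, we get
$$\int(b-x_*)^2e^{-U}dm\le Cd^2m(J),\qquad\int e^{-U}dm\ge e^{-1}m(J).$$
Hence $\mathrm{Var}(\mu_{t,y})\le C/t$, with $C$ depending only on $C_m$.

### Condition 2 implies condition 3

Let $\mu$ be $K$-regular. Constants depend only on $K$, and $a\asymp b$ means $ca\le b\le Ca$.

**Step 1: exponential tilts.** Let $\ell(\xi)=\ln\int e^{\xi b}\mu(db)$, and let $\Xi$ be the interior of $\{\ell<\infty\}$. By Lemma C.1(b), $0\in\Xi$. Applied to $\mu_{0,\xi}$, the same bound gives
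$$\operatorname{dist}(\xi,\partial\Xi)\ge c\,\ell''(\xi)^{-1/2},\qquad\xi\in\Xi .$$
So $|\ell'|\to\infty$ at a finite endpoint of $\Xi$. At an infinite endpoint, $\ell'$ tends to the corresponding endpoint of $\mathcal O$. Hence $\ell'$ is a diffeomorphism from $\Xi$ onto $\mathcal O$.

For $x\in\mathcal O$, let $\mu^x$ be the law $\mu_{0,\xi}$ with mean $x$, and let $\rho(x)$ be its standard deviation. The Legendre transform $\ell^*$ satisfies
$$(\ell^*)''=\rho^{-2},\qquad\mu^x(db)=e^{\ell^*(x)+(\ell^*)'(x)(b-x)}\mu(db). \tag{D.1}$$

Lemma C.1(a) gives $|\rho'(x)|=|\ell'''(\xi)|/(2\rho(x)^3)\le C$. This is the self-concordance property used by Bubeck and Eldan (2019) in the log-concave setting. By Hölder's inequality, the same lemma gives
$$\rho(x)\le C\int|b-x|\,\mu^x(db)\le2C\operatorname{dist}(x,\partial\mathcal O).$$
So $\rho$, extended by $0$ outside $\mathcal O$, is $C_0$-Lipschitz on $\mathbb R$ for some $C_0\ge1$.

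Chebyshev's inequality and Lemma C.1(c) show that, for each $\eta>0$,
$$\mu^x(\mathbb B(x,\eta\rho(x)))\ge c(\eta)>0. \tag{D.2}$$
For $\eta=1/(2C_0)$, this ball lies in $\mathcal O$. An atom at an endpoint of $\mathcal O$ would have $\mu^x$-mass tending to $1$ as $x$ approaches it, contrary to (D.2). Hence $\mu(\mathcal O)=1$.

**Step 2: a partition of the support.** Let $\tau$ be a primitive of $1/\rho$ on $\mathcal O$. Since the extension of $\rho$ is Lipschitz, $\tau$ maps $\mathcal O$ onto $\mathbb R$. Define the cells $J_k=\tau^{-1}([k,k+1))$ for $k\in\mathbb Z$. From $|d\ln\rho/d\tau|=|\rho'|\le C_0$ we obtain
$$\rho\asymp|J_k|\ \text{ on }J_k,\qquad|J_l|\le e^{C_0|k-l|}|J_k|. \tag{D.3}$$

Put $\omega=e^{\ell^*}\mu$ on $\mathcal O$. By (D.1) and (D.3), $\mu^x\le\omega\le C\mu^x$ on $J_k$ for every $x\in J_k$. Together with (D.2), this gives
$$\omega(J_k)\le C,\qquad\omega(J)\ge c(\eta)\ \text{ for every interval }J\subset J_k\text{ with }|J|\ge\eta|J_k|. \tag{D.4}$$

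**Step 3: a doubling weight whose cell masses vary slowly.** Let $\varepsilon=1/(4C_0)$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator, and define
$$\mathcal Sh=\sum_k\frac{\mathbf 1_{J_k}}{|J_k|}\sum_le^{-\varepsilon|k-l|}\int_{J_l}|h| .$$
Choose $p>1$ with $1-1/p=\varepsilon/(2C_0)$. Hölder's inequality and (D.3) give
$$\|\mathcal Sh\|_{L^p(J_k)}\le\sum_le^{-\varepsilon|k-l|}\Big(\frac{|J_l|}{|J_k|}\Big)^{1-1/p}\|h\|_{L^p(J_l)}\le\sum_le^{-\varepsilon|k-l|/2}\|h\|_{L^p(J_l)} .$$
By Young's convolution inequality, $\mathcal S$ is bounded on $L^p(\mathbb R)$. So is $\mathcal M$, by the maximal theorem.

Let $C_1$ be a bound for the sublinear operator $\mathcal T=\mathcal M+\mathcal S$. Following Rubio de Francia (1984), set
$$w=\sum_{j\ge0}(2C_1)^{-j}\,\mathcal T^j\mathbf 1_{[0,1]}\in L^p(\mathbb R).$$
Then $\mathcal Tw\le2C_1w$ almost everywhere. Write $w(E)=\int_Ew$.

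The bound on $\mathcal Mw$ shows that $w>0$ almost everywhere. Also, on $\mathbb B(x,s)$ the function $\mathcal Mw$ dominates the average of $w$ over $\mathbb B(x,2s)$. Integrating over $\mathbb B(x,s)$ shows that $w\,dx$ is doubling. Integrating the bound on $\mathcal Sw$ over $J_k$ gives
$$\sum_le^{-\varepsilon|k-l|}w(J_l)\le Cw(J_k). \tag{D.5}$$

**Step 4: the factorization.** Define
$$q(u)=\ln\sum_l\frac{w(J_l)}{\cosh(\varepsilon(u-l))},\qquad u\in\mathbb R .$$
By (D.5), $e^q\asymp w(J_k)$ on $[k,k+1]$. The first two derivatives of $1/\cosh$ are bounded in absolute value by $1/\cosh$. Hence $|q'|\le\varepsilon$ and $q''\ge-2\varepsilon^2$.

Set $V=\ell^*+q\circ\tau$ on $\mathcal O$, and $V=+\infty$ elsewhere. On $\mathcal O$,
$$\rho^2V''=1+q''\circ\tau-\rho'\cdot(q'\circ\tau)\ge1-2\varepsilon^2-C_0\varepsilon>0,$$
so $V$ is convex.

Let $m=e^{q\circ\tau}\omega$ on $\mathcal O$, and $m=w\,dx$ elsewhere. Then $\mu=e^{-V}m$. By (D.4),
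$$m(J_k)\le Cw(J_k),\qquad m(J)\ge c(\eta)\,w(J_k)\ \text{ for every interval }J\subset J_k\text{ with }|J|\ge\eta|J_k|. \tag{D.6}$$

**Step 5: $m$ is doubling.** Fix $x\in\mathbb R$ and $s>0$.

Suppose first that $4C_0s\le\rho(x)$. Then $\rho\ge\rho(x)/2$ on $\mathbb B(x,2s)$. By (D.1) and the bound on $q'$, we have $m\asymp e^{q(\tau(x))}\mu^x$ on this ball. The doubling inequality follows from Lemma C.1(c).

Suppose next that $4C_0s>\rho(x)$, which includes the case $x\notin\mathcal O$. Then $\rho\le6C_0s$ on $\mathbb B(x,2s)$, so each cell meeting this ball has length at most $Cs$. By (D.6) and the doubling property of $w$,
$$m(\mathbb B(x,2s))\le Cw(\mathbb B(x,Cs))\le Cw(\mathbb B(x,s/2)).$$
If a cell $J_k$ meets $\mathbb B(x,s/2)$, then $J_k\cap\mathbb B(x,s)$ is an interval of length at least $\min(|J_k|,s/2)\ge c|J_k|$. Its $m$-mass is at least $c\,w(J_k)$ by (D.6). Summing over these cells, and using $m=w\,dx$ outside $\mathcal O$, gives
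$$w(\mathbb B(x,s/2))\le Cm(\mathbb B(x,s)).$$
So $m$ is locally finite and doubling. ∎

## E Proof of Proposition 5.2

For $0<\varepsilon\le\frac12$, the measures $\pi_j(b)\,db$ with
$$\pi_j(b)=\prod_{k=1}^j\big(1+\varepsilon\cos(4^kb)\big)$$
converge vaguely to a periodic measure $m_\varepsilon$. This Riesz product is singular, because its coefficients are not square summable (Zygmund, 1959, Chapter V, §7). Let $\mu$ be proportional to $e^{-b^2/2}m_\varepsilon(db)$. By Proposition 3.2, it suffices to show that $K(\mu)\le1+o(1)$ as $\varepsilon\to0$.

The law $\mu_{t,y}$ is proportional to $e^{-(b-x)^2/(2h^2)}m_\varepsilon(db)$, where $h=(1+t)^{-1/2}$ and $x=yh^2$. Choose $j\ge0$ with $4^j\le1/(h\sqrt\varepsilon)<4^{j+1}$. Write $m_\varepsilon=\pi_jm'$, where $m'$ is the Riesz product of the remaining factors. The measure $m'$ has period $d=2\pi4^{-j-1}\le2\pi h\sqrt\varepsilon$, and gives mass $d$ to each half-open interval of length $d$. Furthermore,
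$$|(\ln\pi_j)'|\le2\varepsilon\sum_{k=1}^j4^k\le3\sqrt\varepsilon/h .$$

In the variable $u=(b-x)/h$, the law $\mu_{t,y}$ is therefore proportional to $e^{-u^2/2+\beta(u)}\,\widetilde m(du)$. Here $|\beta(u)|\le3\sqrt\varepsilon\,|u|$, and $\widetilde m$ gives each cell of a grid of mesh at most $2\pi\sqrt\varepsilon$ a mass equal to its length.

Bound $\beta$ by $\pm3\sqrt\varepsilon|u|$ and compare with upper and lower Riemann sums. This shows that the second moment of $u$ tends to $1$ as $\varepsilon\to0$, uniformly in $t$ and $y$. Since $th^2\le1$, that second moment is at least $t\,\mathrm{Var}(\mu_{t,y})$. Hence $K(\mu)\le1+o(1)$. ∎

## References

Alvarez, O., J.-M. Lasry and P.-L. Lions (1997). Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76, 265–288.

Bäuerle, N. and A. MacKay (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.

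Benton, J., G. Deligiannidis and A. Doucet (2024). Error bounds for flow matching methods. *Transactions on Machine Learning Research*. arXiv:2305.16860.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

Bubeck, S. and R. Eldan (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* 44, 264–276.

De Franco, C., J. Nicolle and H. Pham (2019). Bayesian learning for the Markowitz portfolio selection problem. *Int. J. Theor. Appl. Finance* 22. arXiv:1811.06893.

Ekström, E. and J. Vaicenavicius (2016). Optimal liquidation of an asset under drift uncertainty. *SIAM J. Financial Math.* 7, 357–381.

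Hansen, L. P. and R. Jagannathan (1991). Implications of security market data for models of dynamic economies. *J. Polit. Econ.* 99, 225–262.

Karatzas, I. and X. Zhao (2001). Bayesian adaptive portfolio optimization. In *Option Pricing, Interest Rates and Risk Management*. Cambridge University Press.

Longo, M. and A. Mainini (2017). Welfare effects of information and rationality in portfolio decisions under parameter uncertainty. arXiv:1709.04387.

Markowitz, H. (1952). Portfolio selection. *J. Finance* 7, 77–91.

Merton, R. C. (1980). On estimating the expected return on the market. *J. Financial Econ.* 8, 323–361.

Pohlschmidt, T. and S. Zhu (2026). Ex ante and scenario-conditional value of information in dynamic portfolio choice. arXiv:2610.14821.

Rubio de Francia, J. L. (1984). Factorization theory and $A_p$ weights. *Amer. J. Math.* 106, 533–547.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

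Xiong, J., Z. Q. Xu and J. Zheng (2021). Mean-variance portfolio selection under partial information with drift uncertainty. *Quant. Finance* 21. arXiv:1901.03030.

Xiong, J. and X. Y. Zhou (2007). Mean-variance portfolio selection under partial information. *SIAM J. Control Optim.* 46, 156–175.

Zhou, X. Y. and D. Li (2000). Continuous-time mean-variance portfolio selection: a stochastic LQ framework. *Appl. Math. Optim.* 42, 19–33.

Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed. Cambridge University Press.
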